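# The Exact Regret Rate of Sliding-Window Greedy Ad Load Design: Guarantees, Lower Bounds, and Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The e-LAAL ad-load policy of Rashid and Yoganarasimhan (2026) is a sliding-window $\epsilon$-greedy algorithm. Its known dynamic-regret bound, for horizon $T$ and variation budget $V$, is $\tilde O(V^{1/4}T^{3/4})$. We show that for independent rewards, a fixed number of arms, and $V\ge1$, the same algorithm attains $\tilde O(V^{2/7}T^{5/7})$. No choice of exploration mass and window improves this rate by more than logarithmic factors. For i.i.d. rewards the exact rate is $\tilde\Theta(T^{3/5})$, whereas keeping all past data costs $\Omega(T^{2/3})$. The gain requires comparable reward variances in the exploration and adaptive cohorts. Without that condition, we prove that the exponent $3/4$ is tight.

**Keywords:** Non-stationary bandits, Epsilon-greedy, Sliding windows, Ad load

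## 1 Introduction

### 1.1 Greedy Learning with Static Cohorts

A search platform must decide how many ads to show for each query, and the best number changes as advertisers come and go. In e-LAAL, a fraction $\epsilon$ of users is held at fixed ad loads. All other users receive the load with the highest average reward over a recent window of length $h$, pooled across cohorts. Rashid and Yoganarasimhan (2026), henceforth RY, deployed this policy to over 22 million users. Their Theorem 1 bounds its optimally tuned dynamic regret by
$$\tilde O\big((K_*V)^{1/4}T^{3/4}\big),\qquad K_*:=K\bar c/\underline c. \tag{1}$$
Here $K$ is the number of ad loads, and $\underline c,\bar c$ compare realized with designed exploration traffic.

### 1.2 Research Agenda and Challenges

We ask whether (1) is the true rate of e-LAAL and, if not, how the policy should be tuned.

There are two challenges. First, a neglected arm has only about $\epsilon h$ observations in the window. An argument that needs every arm to be estimated accurately therefore pays $(\epsilon h)^{-1/2}$ per search, which leads to (1). Second, the remaining observations are collected adaptively, and their expiry affects later decisions. The pooled estimates are thus biased and dependent across windows.

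### 1.3 Our Approach and Findings

We use the noise in the static cohorts as a source of exploration. Informally, this noise regularly lifts the estimate of a neglected best arm, and the greedy cohort then starts sampling it. With probability about $\sqrt\epsilon$ per window, the estimate stays high long enough to become accurate to order $h^{-1/2}$. After that, the top score can fall only by this amount plus the drift in the means. For fixed $K$, the per-search bound changes as follows:
$$\epsilon+\frac1{\sqrt{\epsilon h}}+\frac{Vh}{T}\qquad\text{becomes}\qquad \epsilon+\frac1{\sqrt h}+\frac1{\epsilon h}+\frac{Vh}{T\sqrt\epsilon}.$$
Taking $\epsilon=(V/T)^{2/7}$ and $h=\epsilon^{-2}$ gives regret $V^{2/7}T^{5/7}$. We prove this bound and a lower bound that matches it for every $(\epsilon,h)$.

### 1.4 Contributions and Implications

First, we determine the regret exponent of e-LAAL, with no change to its decision rule. Second, we identify the condition behind the improvement, a bound $\Gamma$ on variance ratios, and find the exact dependence on $\Gamma$. Finally, for platform design, the optimal tuning has a smaller holdout and a shorter window than RY's choices $\epsilon\asymp(V/T)^{1/4}$ and $h\asymp(T/V)^{3/4}$. Discarding old data helps even when the market never changes.

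## 2 Related Literature

Our paper draws on three streams of work.

First, it builds on non-stationary bandits. Besbes et al. (2014) show that the minimax rate over all policies is $(KV)^{1/3}T^{2/3}$, up to logarithms. Sliding-window policies with confidence bonuses attain this exponent (Cheung et al., 2019; Wei and Srivastava, 2021), and it can be attained without knowing $V$ (Wei and Luo, 2021). These results do not cover greedy selection.

Second, it contributes to the analysis of forced exploration. The textbook stationary guarantee for $\epsilon$-greedy is $\tilde O(T^{2/3})$ (Slivkins, 2019). Under a variation budget, the best bounds we know of are (1) and the $\tilde O(V^{1/4}T^{3/4})$ bound of Luo et al. (2018) for a restarted contextual variant. Qi et al. (2024) give gap-dependent bounds for windowed forced exploration. Mendelson and Tadmor (2025) use stale observations to prove lower bounds for full-history $\epsilon$-greedy and sliding-window UCB. Our long-window instance uses the same mechanism.

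Third, it relates to exploration without bonuses. Bayati et al. (2020) study greedy policies through the survival probability of a random walk. Banihashem et al. (2023) combine anti-concentration and martingale arguments to show that greedy learning fails. Baudry et al. (2021) obtain exploration by comparing recent subsamples. We borrow the random-walk viewpoint, and extend it to observations that expire and whose number depends on past decisions.

## 3 Problem Setup

### 3.1 Background

**Searches, cohorts, actions.** We use RY's model. Fix a query and condition on the arrival times of its $N=\Theta(T)$ searches. The arms are $1,\dots,K$, with $K\ge2$. Search $j$ has a cohort $e_j\in\{0,\dots,K\}$, an action $a_j$, and a reward $r_j$. Static cohort $i\ge1$ has design share $w_i$ and always plays arm $i$. We write $\epsilon=\sum_iw_i$.

**Decision rule.** Let $W_j=\{b_j,\dots,j-1\}$ be the searches in the preceding $h$ time units, and let $n_{i,j}$ count the plays of arm $i$ among them. The adaptive cohort $e_j=0$ maximizes the score
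$$g_{i,j}=\frac{\sum_{\ell\in W_j}r_\ell\mathbf 1\{a_\ell=i\}}{n_{i,j}+\delta}-\eta i, \tag{2}$$
with ties broken by a fixed rule. The constants $\delta,\eta>0$ are RY's smoothing and tie-breaking parameters. As in their derivation of (1), the fallback threshold for sparse queries is zero.

### 3.2 Problem Definition

Dynamic regret is $R=\sum_{j\le N}(\max_i\mu_{i,j}-\mu_{a_j,j})$. Let $\mathcal F_j$ be the history through search $j$. The first three assumptions restate RY's (E1)–(E5) with the conditioning made explicit.

- **(H1)** $r_j\in[0,1]$ and $\mathbb E[r_j\mid\mathcal F_{j-1},e_j]=\mu_{a_j,j}$. The means are deterministic, with $\sum_{j\ge2}\max_i|\mu_{i,j}-\mu_{i,j-1}|\le V$.
- **(H2)** $\Pr(e_j=i\mid\mathcal F_{j-1})\ge\underline cw_i$ for $i\ge1$, and $\Pr(e_j\ne0\mid\mathcal F_{j-1})\le\bar c\epsilon$, where $0<\underline c\le1\le\bar c$.
- **(H3)** $\min\{j-1,\kappa_-Nh/T\}\le|W_j|\le\kappa_+Nh/T$ for constants $0<\kappa_-\le1\le\kappa_+$.

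We add one condition on variances, and for some results a second.

- **(H4)** There are deterministic $s_{i,j}\ge0$ and $\Gamma\ge1$ with $s_{a_j,j}\le\operatorname{Var}(r_j\mid\mathcal F_{j-1},e_j)\le\Gamma s_{a_j,j}$.
- **(H5)** $\sum_{j\ge2}\max_i|s_{i,j}-s_{i,j-1}|\le V$.

Condition (H4) holds with $\Gamma=1$ in the standard bandit model, where rewards are drawn independently from laws that depend only on arm and time. Both conditions hold with $\Gamma=1$ if each arm has constant conditional variance. For binary rewards both follow from (H1), with $s_{i,j}=\mu_{i,j}(1-\mu_{i,j})$ and $\Gamma=1$. Both also hold for arbitrary martingale noise with conditional variance at least $s>0$, with $\Gamma=1/(4s)$.

## 4 Theoretical Guarantees for e-LAAL

### 4.1 Upper Bounds

The notation $\tilde O$ hides powers of $\log(KN/\xi)$ and constants that depend on the arrival process.

**Theorem 1 (Improved dynamic regret of e-LAAL).** *Assume (H1)–(H4), $\delta\le1$, and $\eta\le1/(K\sqrt N)$. With equal static shares and suitable $(\epsilon,h)$, each of the following holds with probability at least $1-\xi$.*

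*(a) If $V\ge1$, then*
$$R=\tilde O\big(\Gamma^{1/7}K^{2/7}K_*^{3/7}\,V^{2/7}T^{5/7}\big).$$

*(b) If $V\ge1$ and (H5) holds, then*
$$R=\tilde O\Big(\min\big\{(\Gamma K)^{1/7}(K_*V)^{2/7}T^{5/7},\ \ \Gamma^{2/11}(K_*V)^{3/11}T^{8/11}\big\}\Big).$$

*(c) If (H5) holds and $K_*,\Gamma$ are fixed, then $R=\tilde O(T^{3/5}+V^{2/7}T^{5/7})$ for every $V\ge0$.*

*Proof.* See Web Appendix §A, which also gives a finite-sample bound for arbitrary shares and windows.

Bound (1) equals $T(K_*V/T)^{1/4}$. For constant $\Gamma$, the second term in (b) has order $T(K_*V/T)^{3/11}$. It therefore improves on (1) whenever (1) is sublinear, however large $K$ and $\bar c/\underline c$ are.

### 4.2 Lower Bounds

**Theorem 2 (Tightness).** *Fix $K\ge2$. Let one search arrive per unit time, with i.i.d. cohorts and static shares $\epsilon/K$. There are $c,T_0>0$, depending only on $K$, such that the following holds for all $T\ge T_0$, $\epsilon\in[0,1]$, integers $h\ge1$, $\eta>0$, and $0<\delta\le T^{-1/2}$.*

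*(a) For every $\Gamma\ge1$ and $0\le V\le T/\log^4T$, some instance satisfying (H1)–(H5) has*
$$\mathbb ER\ge c(\log T)^{-2/7}\min\big\{\Gamma^{1/7}V^{2/7}T^{5/7},\ V^{1/4}T^{3/4}\big\}.$$
*For $\Gamma=1$, its rewards are independent and their laws do not depend on the cohort.*

*(b) Some instance with i.i.d. rewards has $\mathbb ER\ge cT^{3/5}$. If $h\ge T$, some such instance has $\mathbb ER\ge cT^{2/3}$.*

*Proof.* See Web Appendix §B.

Taking $\xi=1/N$ turns Theorem 1 into a bound on expected regret. For fixed $K$ and $V\ge1$, Theorem 1(a) and (1) together then match Theorem 2(a) in $T$, $V$, and $\Gamma$, up to logarithms. Letting $\Gamma$ grow shows that a variance condition is necessary: under (H1)–(H3) alone, no tuning of $(\epsilon,h)$ beats the exponent $3/4$.

## 5 Comparisons with Benchmark Policies

Table 1 compares optimally tuned rates.

**Table 1.** Regret for fixed $K$, omitting logarithms. Rows involving $V$ take $V\ge1$.

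| Rewards | Earlier $\epsilon$-greedy bound | Exact e-LAAL rate | Minimax over all policies |
|---|---|---|---|
| Independent, drifting | $V^{1/4}T^{3/4}$ | $V^{2/7}T^{5/7}$ | $V^{1/3}T^{2/3}$ |
| I.i.d. | $T^{2/3}$ | $T^{3/5}$ | $T^{1/2}$ |
| Unrestricted martingale noise | $V^{1/4}T^{3/4}$ | $V^{1/4}T^{3/4}$ | $V^{1/3}T^{2/3}$ |

A platform willing to alter the score can close the remaining gap while keeping its static cohorts.

**Proposition 1 (Recentered scores).** *Assume (H1)–(H3), $1\le V\le N/K$, $\eta\le1/(K\sqrt N)$, and $\bar c\epsilon\le(KV/N)^{1/3}$. Add $2\delta$ to the numerator in (2). For suitable $(\delta,h)$, with probability at least $1-\xi$, $R=\tilde O((KV)^{1/3}T^{2/3})$.*

*Proof.* See Web Appendix §C.

This change creates a bonus inversely proportional to the sample count, as in Simchi-Levi et al. (2022). We include it as a benchmark and claim neither the idea nor the rate as new.

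## 6 Conclusion

Pooling adaptive and static data, and letting both expire, makes a greedy policy learn faster than its static samples alone suggest. With independent rewards, the exact exponent is $5/7$ under drift and $3/5$ without drift. Our tuning, like RY's, uses $V$. We have not optimized the logarithmic factors, and the sharp dependence on $K$ remains open.

## References

- Banihashem, K., M. Hajiaghayi, S. Shin, and A. Slivkins (2023). Bandit social learning under myopic behavior. *NeurIPS*.
- Baudry, D., Y. Russac, and O. Cappé (2021). On limited-memory subsampling strategies for bandits. *ICML*.
- Bayati, M., N. Hamidi, R. Johari, and K. Khosravi (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
- Besbes, O., Y. Gur, and A. Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
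- Cheung, W. C., D. Simchi-Levi, and R. Zhu (2019). Hedging the drift: Learning to optimize under non-stationarity. arXiv:1903.01461.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.
- Luo, H., C.-Y. Wei, A. Agarwal, and J. Langford (2018). Efficient contextual bandits in non-stationary worlds. *COLT*.
- Mendelson, G., and E. Tadmor (2025). Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620.
- Qi, H., F. Guo, and L. Zhu (2024). Forced exploration in bandit problems. *AAAI*.
- Rashid, M., and H. Yoganarasimhan (2026). Adaptive ad load design for sponsored search markets: Evidence, theory, and deployment. arXiv:2607.14418.
- Simchi-Levi, D., Z. Zheng, and F. Zhu (2022). A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.
- Slivkins, A. (2019). Introduction to multi-armed bandits. arXiv:1904.07272.
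- Wei, C.-Y., and H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- Wei, L., and V. Srivastava (2021). Nonstationary stochastic multiarmed bandits: UCB policies and minimax regret. arXiv:2101.08980.

# Web Appendix

## A Regret Guarantee for e-LAAL

**Blocks and notation.** In this appendix, $c,C>0$ depend only on $\kappa_\pm$. Let $\delta\le1$ and $h\le T$, and set
$$B=\Big\lfloor\frac{\kappa_-Nh}{2T}\Big\rfloor\ge1,\quad Q=\Big\lceil\frac{4\kappa_+}{\kappa_-}\Big\rceil,\quad w=\underline c\min_iw_i,\quad n=wB,\quad \Lambda=\log\frac{100KN^2}{\xi}.$$
Divide the searches into blocks $I_k=((k-1)B,kB]$, the last possibly incomplete. By (H3), $\min\{j-1,2B\}\le|W_j|\le QB$. So the window of a search contains the preceding block and the earlier part of its own block. Until Theorem A.1, assume
$$\bar c\epsilon\le\tfrac14,\qquad\eta K\le1,\qquad n\ge8\Lambda,\qquad B\ge4K. \tag{3}$$

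Let $\omega_k$ be the sum of $\max_i|\mu_{i,j}-\mu_{i,j-1}|$ over searches $j\ge2$ in blocks $k-Q,\dots,k+1$. Under (H5), add the corresponding sum for $s$. Then $\sum_k\omega_k\le CV$. Define
$$\mu_i^k=\mu_{i,(k-1)B+1}-\eta i,\qquad\mu_*^k=\max_i\mu_i^k,\qquad F_k=\min_{j\in I_k}\max_ig_{i,j}.$$
We call $F_k$ the *floor* of block $k$. Write $\zeta_j=r_j-\mu_{a_j,j}$ and $X_{i,j}=\sum_{\ell\in W_j}\zeta_\ell\mathbf 1\{a_\ell=i\}$. For $j\in I_k\cup I_{k+1}$ with $n_{i,j}\ge1$, (2) gives
$$\big|g_{i,j}-\mu_i^k-X_{i,j}/n_{i,j}\big|\le\omega_k+1/n_{i,j}. \tag{4}$$

**Concentration.** Let $\mathcal E$ be the event on which all of the following hold.

1. Whenever an arm is played $p$ times in an interval, the sum of $\zeta_j$ over those plays has absolute value at most $\sqrt{\Lambda p}$.
2. Every interval $I$ with $|I|\ge8\Lambda/w$ contains at least $w|I|/2$ searches from each static cohort.
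3. Every complete block has at least $B/2$ adaptive searches.
4. At most $2\bar c\epsilon N+\Lambda$ searches are static.

For item 1, fix the arm, the start of the interval, and $p$. Hoeffding's martingale inequality, applied up to the $p$th play, gives failure probability at most $2e^{-2\Lambda}$. By (H2), (3), and Chernoff bounds, each requirement in items 2–4 fails with probability at most $e^{-\Lambda}$. A union bound gives $\Pr(\mathcal E)\ge1-\xi/2$.

On $\mathcal E$, (4) implies
$$|g_{i,j}-\mu_i^k|\le2\sqrt{\Lambda/n_{i,j}}+\omega_k. \tag{5}$$
This has two consequences. If arm $i$ is played at least $p\ge1$ times in $I_k$, then
$$F_{k+1}\ge\mu_i^k-2\sqrt{\Lambda/p}-\omega_k. \tag{6}$$
If it is played on $p\ge2$ adaptive searches of $I_k$ at which the top score is at least $x$, then (5) at the last of these searches gives
$$x\le\mu_i^k+3\sqrt{\Lambda/p}+\omega_k. \tag{7}$$

**Lemma A.1 (The floor falls slowly).** *On $\mathcal E$, for all $k_0\le k_1$,*
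$$F_{k_1}\ge F_{k_0}-2\sum_{k_0\le k<k_1}\omega_k-C\Lambda^{3/2}\sqrt{K\min\{K,k_1-k_0\}/B}.$$

**Proof.** Put $\gamma=\sqrt{\Lambda/B}$ and $\Omega_k=\sum_{k_0\le k'<k}\omega_{k'}$. Define
$$x_k=\min_{k_0\le k'\le k}(F_{k'}+2\Omega_{k'}),\qquad y_k=x_k-x_{k+1}\ge0,\qquad z_{i,k}=\mu_i^k+2\Omega_k+\omega_k-x_k.$$
Since $F_{k_1}+2\Omega_{k_1}\ge F_{k_0}-\sum_{k_0\le k<k_1}y_k$, it suffices to bound this sum. From $\mu_i^{k+1}\ge\mu_i^k-\omega_k$ we get $z_{i,k+1}\ge z_{i,k}+y_k$. For each arm, the intervals $J_{i,k}=[z_{i,k},z_{i,k}+y_k]$ therefore have disjoint interiors.

Fix $k$ with $y_k>0$, so that $x_{k+1}=F_{k+1}+2\Omega_k+2\omega_k$. Let $p_i$ count the adaptive plays of arm $i$ in $I_k$, and let $\mathcal A_k=\{i:p_i\ge2\}$. Then $\sum_{i\in\mathcal A_k}p_i\ge B/2-K\ge B/4$.

For $i\in\mathcal A_k$, inequality (7) with $x=x_k-2\Omega_k$ gives $z_{i,k}\ge-3\sqrt{\Lambda/p_i}$. Inequality (6) gives $z_{i,k}+y_k\le2\sqrt{\Lambda/p_i}$. Thus $D_i:=\max_{z\in J_{i,k}}|z|$ satisfies $y_k/2\le D_i\le3\sqrt{\Lambda/p_i}$. Since $\gamma\le\sqrt{\Lambda/p_i}$, we have $p_i\le16\Lambda/(D_i+\gamma)^2$. Summing over $\mathcal A_k$ yields
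$$1\le64\gamma^2\sum_{i\in\mathcal A_k}(D_i+\gamma)^{-2}.$$
Multiply by $y_k(y_k+\gamma)$ and use $y_k+\gamma\le2(D_i+\gamma)$:
$$y_k(y_k+\gamma)\le128\gamma^2\sum_{i\in\mathcal A_k}\frac{y_k}{D_i+\gamma}\le128\gamma^2\sum_{i\in\mathcal A_k}\int_{J_{i,k}}\frac{dz}{|z|+\gamma}.$$
These intervals lie in $[-3\sqrt\Lambda,3\sqrt\Lambda]$, over which the integral equals $2\log(1+3\sqrt B)\le2\Lambda$. By disjointness,
$$\sum_ky_k(y_k+\gamma)\le256K\gamma^2\Lambda.$$
Hence $\sum_ky_k\le256K\gamma\Lambda$. By Cauchy–Schwarz, also $\sum_ky_k\le16\gamma\sqrt{K\Lambda(k_1-k_0)}$. $\square$

**Good blocks.** Let $\Delta_0=\max\{1/n,\Lambda\sqrt{128QK/B}\}$. Fix an arm $i$ and $\Delta\in[\Delta_0,1]$, and put $\nu=\lceil\Lambda/\Delta^2\rceil$. Then
$$\Delta n\ge1,\qquad4K\nu\le B/(16Q\Lambda). \tag{8}$$
Call a block *good* if arm $i$ is played at least $\nu$ times in it, or if $X_{i,j}\ge-\Delta n$ at $4K\nu$ or more of its searches. A *stretch* consists of $L_0=2Q(\lceil\Lambda\rceil+2)$ consecutive complete blocks.

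**Lemma A.2 (Recovery from any history).** *Given any history before a stretch, the stretch contains a good block with probability at least $c\beta/\Lambda$, where $\beta=\sqrt{w/\Gamma}$. If $s_{i,j}$ varies by at most $\Delta$ over the stretch, this also holds with $\beta=\min\{1,\sqrt{n/(\Gamma\nu)}\}$.*

**Proof.** All probabilities are conditional on the given history. Let $E_0$ be the event that arm $i$ is played at least $\nu$ times in some block of the stretch. We may assume $\Pr(E_0)\le1/4$.

Let $Y_t$ be the sum of $\zeta_j$, from the start of the stretch through search $t$, over the first $\nu$ plays of arm $i$ in each block. This is a mean-zero martingale with increments bounded by 1. Off $E_0$, we have $X_{i,j}=Y_{j-1}-Y_{b_j-1}$ whenever $W_j$ lies in the stretch. For blocks in the stretch, define
$$d_k=\Delta n+\mathbb E|Y_{kB}-Y_{(k-1)B}|\in[1,2B],\qquad M_k=\max_{t\in I_k}|Y_t-Y_{(k-1)B}|,\qquad A_k=\sum_{j\in I_k}s_{i,j}.$$

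*Step 1: two moment bounds.* Doob's inequality gives $\Pr(M_k\ge x)\le d_k/x$. Since $M_k\le B$,
$$\mathbb EM_k\le1+d_k\log B\le\Lambda d_k. \tag{9}$$
Stop $Y_t-Y_{(k-1)B}$ when its absolute value first reaches $2d_k$, or at the end of the block. Its stopped absolute value is at most $3d_k$. The event $\{M_k<2d_k\}\setminus E_0$ has probability at least $1/4$. On this event the predictable quadratic variation is at least $wA_k$, by (H2) and (H4). The second moment equals the expected quadratic variation, so
$$wA_k\le36d_k^2. \tag{10}$$

*Step 2: choice of a block.* Start at the middle of the stretch. Whenever a block within distance $Q$ has more than twice the current value of $d$, move to it. There are at most $\log_2(2B)\le\Lambda$ moves. We end at a deterministic $k$ whose $Q$-neighborhood lies in the stretch and satisfies
$$d_{k'}\le2d_k\quad\text{for }|k'-k|\le Q. \tag{11}$$

*Step 3: a positive margin.* Let $q$ be the $4K\nu$-th smallest of the $B$ numbers $Y_{b_j-1}$, $j\in I_{k+1}$. Their indices lie in $[(k-Q)B,(k-1)B]$, so $q$ is $\mathcal F_{(k-1)B}$-measurable. Any two of these numbers differ by at most $2O$, where $O=\sum_{k'=k-Q+1}^{k-1}M_{k'}$. By (9) and (11), $\mathbb EO\le2Q\Lambda d_k$.

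By (8), at most a fraction $1/(16Q\Lambda)$ of the numbers lie below $q$. So $q$ exceeds their average by at most $O/(8Q\Lambda)$. That average has mean zero, and hence $\mathbb Eq\le d_k/4$.

The process $Z_t=Y_t-q+\Delta n$ is a martingale for $t\ge(k-1)B$. It satisfies
$$\mathbb EZ_{kB}\ge\Delta n-d_k/4,\qquad 2\,\mathbb E|Z_{kB}|\ge\mathbb E|Z_{kB}-Z_{(k-1)B}|=d_k-\Delta n.$$
Since $z^+=(|z|+z)/2$, it follows that
$$\mathbb EZ_{kB}^+\ge d_k/8. \tag{12}$$

*Step 4: survival of the margin.* Consider the sum of the variances of the increments of $Y$ over a block $k'$ with $|k'-k|\le Q$, each conditioned on $(\mathcal F_{j-1},e_j)$. We claim that it is at most $144d_k^2/\beta^2$.

For the first value of $\beta$, the sum is at most $\Gamma A_{k'}$, and the claim follows from (10) and (11). For the second value, the sum is at most $\Gamma\nu s_{\max}$, where $s_{\max}$ is the maximum of $s_{i,j}$ over the stretch. The claim then follows from $ns_{\max}\le wA_k+n\Delta\le37d_k^2$.

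We use Freedman's (1975) inequality: a martingale started at zero, with increments bounded by 1 and predictable quadratic variation at most $v$, ever exceeds $\sqrt{2v\Lambda}+\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$. Applied to blocks $k-Q+1,\dots,k+1$, it gives $|Z_{(k+1)B}|\le C\Lambda d_k/\beta$, except with probability $2e^{-\Lambda}$. Also, $|Z_{(k+1)B}|\le2N$ always.

Let $S$ be the event that $Z_t>0$ for all $t\in[kB,(k+1)B]$. Optional stopping at the first nonpositive value in this range, together with (12), yields
$$\frac{d_k}8\le\mathbb E[Z_{(k+1)B}\mathbf 1_S]\le\frac{C\Lambda d_k}{\beta}\Pr(S)+4Ne^{-\Lambda}.$$
The last term is at most $d_k/16$, so $\Pr(S)\ge c\beta/\Lambda$.

At least $4K\nu$ searches $j\in I_{k+1}$ have $Y_{b_j-1}\le q$. On $S\setminus E_0$, each of them satisfies $X_{i,j}\ge Y_{j-1}-q>-\Delta n$. Thus there is a good block on $S\cup E_0$. $\square$

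**Lemma A.3 (The floor is close to the best mean).** *Fix integers $1\le L<k$, and let $\Omega=\sum_{k'=k-L}^k\omega_{k'}$. Under (H5), on $\mathcal E$ and outside an event of probability at most $2Ne^{-\Lambda}$,*
$$\mu_*^k-F_k\le C\Big(\Lambda^{3/2}\sqrt{\frac{K\min\{K,L\}}B}+\frac1n+\Omega+\frac{\Lambda^{7/2}}L\sqrt{\frac\Gamma n}\Big). \tag{13}$$
*Without (H5), the same holds with the last term omitted, provided $L\ge C_1\Lambda^3\sqrt{\Gamma/w}$ for a large constant $C_1$.*

**Proof.** Let arm $i$ attain $\mu_*^k$. On $\mathcal E$, every search after the first block has $n_{i,j}\ge n/2$. If $L<C_1\Lambda^3$, then (13) follows directly from (5). Otherwise take $\Delta=\Delta_0$ without (H5), and under (H5) take
$$\Delta=\max\big\{\Delta_0,\ \Omega,\ 2C_1\Lambda^{7/2}L^{-1}\sqrt{\Gamma/n}\big\}.$$
If $\Delta>1$, the claim follows from $\mu_*^k-F_k\le2$. If $\Delta\le1$, Lemma A.2 applies in either case with $\beta\ge C_1\Lambda^3/L$.

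Blocks $k-L+1,\dots,k-1$ contain $\lfloor(L-1)/L_0\rfloor$ disjoint stretches. For $C_1$ large, successive conditioning shows that one of these blocks, say $k'\ge2$, is good, except with probability $e^{-\Lambda}$.

The event $\{X_{i,j}\ge-\Delta n\}$ is determined before $e_j$ is drawn, and each search is adaptive with conditional probability at least $3/4$. Consider the event that a given block has $4K\nu$ such searches but fewer than half of the first $4K\nu$ are adaptive. By Hoeffding's inequality, its probability is at most $e^{-K\nu/2}\le e^{-\Lambda}$. Exclude this event for every block.

We claim that
$$F_{k'+1}\ge\mu_i^{k'}-9\Delta-3\omega_{k'}. \tag{14}$$
If arm $i$ has at least $\nu$ plays in block $k'$, this follows from (6). Otherwise, by (4) and (8), at least $2K\nu$ adaptive searches in that block have top score at least $\mu_i^{k'}-4\Delta-\omega_{k'}$. Some arm is played on at least $2\nu$ of them. Applying (7) and then (6) to that arm proves (14).

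Finally, apply Lemma A.1 from $k'+1$ to $k$, and use $\mu_i^{k'}\ge\mu_*^k-\Omega$. $\square$

**Theorem A.1 (Finite-sample dynamic regret bound).** *Assume (H1)–(H4). Fix an integer $L\ge1$, and put*
$$\Psi=\bar c\epsilon+\eta K+1/n+\sqrt{K\min\{K,L\}/B}.$$
*Each of the following holds with probability at least $1-\xi$.*

*(i) If $L\ge\sqrt{\Gamma/w}$, then $R\le C\Lambda^5\big[N\Psi+LB(V+1)\big]$.*

*(ii) Under (H5), $R\le C\Lambda^5\big[N\Psi+LBV+(N/L+B)\sqrt{\Gamma/n}\big]$.*

**Proof.** If (3) fails, both bounds exceed $N$. Otherwise work on $\mathcal E$. We use Lemma A.3 once per block, at a total probability cost of at most $2N^2e^{-\Lambda}\le\xi/2$.

Static searches cost at most $2\bar c\epsilon N+\Lambda$. In block $k$, apply (7) with $x=F_k$ to each arm played adaptively at least twice. By Cauchy–Schwarz, the adaptive regret in that block is at most
$$B\big[(\mu_*^k-F_k)^++3\omega_k+\eta K\big]+3\sqrt{KB\Lambda}+K. \tag{15}$$
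There are at most $2N/B$ blocks. With look-back at most $L$, the quantities $\Omega$ in Lemma A.3 sum over blocks to at most $CLV$.

For (i), use look-back $L'=\lceil C_1\Lambda^3\rceil L$. Charge $L'B$ for the first $L'$ blocks, and sum (15) over the rest.

For (ii), use look-back $\min\{L,k-1\}$ in block $k\ge2$, and note that $\sum_{k\ge2}B/\min\{L,k-1\}\le2N/L+B\Lambda$. In block 1, item 2 of $\mathcal E$ and (5) bound the regret of adaptive search $j$ by $C\sqrt{\Lambda/(wj)}+C\omega_1+\eta K$. This bound is trivial when $j-1<8\Lambda/w$. Its first term sums to at most $CB\sqrt{\Lambda/n}$. Adding these contributions proves (ii). $\square$

**Joint tuning (proof of Theorem 1).** Let $\rho$ be the target regret per search, specified below. We may assume that $\rho$ is smaller than a suitable constant, since $R\le N$. Given $L$, write $L_K=\min\{K,L\}$. Set $\epsilon=\rho/\bar c$, and choose $h$ so that $B=\lceil K_*L_K/\rho^2\rceil$. Then $w=\rho/K_*$ and $n\ge L_K/\rho$. Every choice below has $\rho\ge N^{-2/5}\ge\eta K$, so $\Psi\le4\rho$.

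For (a), take $L=\lceil\sqrt{\Gamma K_*/\rho}\rceil$. Then $LB\le C\Gamma^{1/2}KK_*^{3/2}\rho^{-5/2}$. The choice
$$\rho=\big(\Gamma^{1/2}KK_*^{3/2}V/N\big)^{2/7}$$
makes $LB(V+1)=O(N\rho)$, and Theorem A.1(i) applies.

For (b) and (c), let $L$ be the least integer with $L^2L_K\ge\Gamma/\rho$. Then $\sqrt{\Gamma/n}\le L\rho$, so Theorem A.1(ii) gives $R=\tilde O(N\rho+LB(V+\rho))$. Minimality gives $L^2L_K\le8\Gamma/\rho$. Since $LL_K=(L^2L_K)^{1/2}L_K^{1/2}$ and $L_K\le\min\{K,(L^2L_K)^{1/3}\}$,
$$LB\le CK_*\rho^{-2}\min\big\{(\Gamma K/\rho)^{1/2},(\Gamma/\rho)^{2/3}\big\}.$$
For (b), take
$$\rho=\min\big\{(\Gamma K)^{1/7}(K_*V/N)^{2/7},\ \Gamma^{2/11}(K_*V/N)^{3/11}\big\}.$$
For (c), take $\rho=\max\{N^{-2/5},(V/N)^{2/7}\}$. Both choices make $LB(V+\rho)=O(N\rho)$.

In all three cases $B=O(N/L)$ and $L\ge\rho^{-1/3}$, so $h\le T$ for small $\rho$, as required. $\square$

## B Lower Bounds for e-LAAL

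Here $N=T$ is large, and constants may depend on $K$. Throughout, $\sigma\in(0,1]$ and $T^{-2/5}\le\Delta\le(\log T)^{-5/4}$. In particular, $\delta\le\Delta/2$.

**The safe–risky instance.** Arm 1 pays $(1+\delta)/2$ surely, and arms $3,\dots,K$ pay zero. Arm 2 has mean $\mu_t$. It pays an independent $\mathrm{Bernoulli}(\mu_t)$ reward in the adaptive cohort and $(1-\sigma)\mu_t+\sigma\,\mathrm{Bernoulli}(\mu_t)$ in its static cohort. Condition (H4) holds with $\Gamma=\sigma^{-2}$ and $s_{2,t}=\sigma^2\mu_t(1-\mu_t)$. Condition (H5) follows from (H1).

Since $\eta>0$, adaptive searches play only arms 1 and 2. Redefine
$$Y_t=\sum_{\ell\le t}(2r_\ell-1)\mathbf 1\{a_\ell=2\},$$
with $Y_t=0$ for $t\le0$. If $W_t$ contains a play of arm 1, then $g_{1,t}\ge1/2-\eta$. An adaptive play of arm 2 at time $t$ then requires
$$Y_{t-1}>Y_{t-1-h}. \tag{16}$$

**Trapping intervals.** Let $m=\lfloor\min\{h,\Delta^{-2}\}/2\rfloor$. Suppose $\mu_t=1/2+\Delta$ on $J=(\tau,\tau+P']$, where $P'\ge2m$. Split $J$ into periods of length $h$, the last possibly shorter. Let $S_t$ be the static cohort's contribution to $Y_t-Y_\tau$. Let $o_k$ be the largest absolute displacement of $S$, during period $k$, from its value at the start of that period. Put $\chi=\mathbf 1\{\sigma<1\}$ and
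$$D_0=Y_\tau-\min_{\tau-h\le t\le\tau}Y_t,\qquad D=D_0+\sum_k(3o_k+\chi).$$
Each static play of arm 2 contributes an increment with mean $2\Delta$ and variance at most $\sigma^2$. For a period of length at most $h'$, Doob's $L^2$ inequality therefore gives
$$\mathbb Eo_k\le2\Delta\epsilon h'+2\sigma\sqrt{\epsilon h'}. \tag{17}$$

Call the cohorts *regular* on $J$ if at most $P'/4$ of its searches are static and every $h$ consecutive searches in $J$ include at least $h/2$ adaptive ones. Regularity fails with probability at most
$$4\epsilon+P'(4\epsilon)^{h/2}. \tag{18}$$

**Lemma B.1 (The best arm can remain neglected).** *Fix $C_2>0$. Let $\mathcal C$ be the event that $a_\tau=1$, the cohorts are regular on $J$, and $D\le C_2\sqrt m$. If $m\ge m_0(C_2)$, the expected regret on $J$ is at least $c(C_2)\Pr(\mathcal C)\Delta P'$.*

**Proof.** Generate the increments of $Y$ at successive adaptive plays of arm 2 in $J$ from an i.i.d. sequence $u_1,u_2,\ldots\in\{-1,1\}$. This sequence is independent of the earlier history, the cohort labels, and the static rewards. It is therefore independent of $\mathcal C$.

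The sum $U=u_1+\dots+u_m$ has mean at most $2\sqrt m$ and variance at least $m/2$. By the Berry–Esseen theorem, $\Pr(U<-C_2\sqrt m)\ge c(C_2)>0$ for $m\ge m_0(C_2)$. Suppose that this event and $\mathcal C$ both occur. We show that arm 2 has fewer than $m$ adaptive plays in $J$.

Assume instead that its $m$th such play occurs at $t^*$. For $\tau<t\le t^*$, the window $W_t$ contains a play of arm 1. Indeed, either it contains $\tau$, or it lies in $J$ and has at least $m$ adaptive searches, of which at most $m-1$ played arm 2. By (16), every adaptive play of arm 2 at such a time ends with
$$Y_t\ge Y_{t-1-h}-\chi.$$
For $\sigma=1$, this uses the fact that $Y$ is integer-valued.

Let $y_k=\min\{Y_t:\tau-h\le t\le\min(t^*,\tau+kh)\}$, and take $t\le t^*$ in period $k$. Let $t'$ be the last adaptive play of arm 2 in that period up to $t$, or $\tau+(k-1)h$ if there is none. Then $Y_{t'}\ge y_{k-1}-\chi$ and $Y_t\ge Y_{t'}-2o_k$. Hence $y_k\ge y_{k-1}-2o_k-\chi$, with $y_0=Y_\tau-D_0$. Since $S_{t^*}\le\sum_ko_k$,
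$$U=Y_{t^*}-Y_\tau-S_{t^*}\ge-D\ge-C_2\sqrt m,$$
a contradiction.

Arm 2 is therefore played at most $3P'/4$ times in $J$. Every other play loses at least $\Delta/2$. $\square$

**Theorem B.1 (Finite-horizon lower bound).** *Let $P=\lceil\min\{\Delta^{-3},\sigma^{-1}\Delta^{-5/2}\}\rceil$, and assume $P\le T/10$. For every $(\epsilon,h)$, there are two instances satisfying (H1)–(H5) with $\Gamma=\sigma^{-2}$. The first has variation at most $2T\Delta\log T/P$ and $\mathbb ER\ge c\Delta T$. The second is stationary and has $\mathbb ER\ge c\Delta P$.*

**Proof.** Note that $P\ge\Delta^{-5/2}$. We distinguish four cases.

*Case 1: $\epsilon\ge\Delta$.* Let arm 1 pay one and all other arms pay zero. The static cohorts lose at least $\epsilon T/2$ in expectation, which proves both claims. From now on, $\epsilon<\Delta$.

*Case 2: $h<\Delta^{-2}$.* Use the stationary safe–risky instance with $\mu_t=1/2+\Delta$ and with $\sigma$ replaced by 1. It satisfies (H4) for every $\Gamma$. We show $\mathbb ER\ge c\Delta T$.

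If $\epsilon\le10/T$, then with constant probability no search is static, and arm 1 is played throughout. Otherwise put $P'=\max\{h,\lceil1/\epsilon\rceil\}\le T/4$, and divide the horizon into segments of length $2P'$. With probability at least $1-e^{-1/K}$, the first half of a segment contains a search from cohort 1. Condition on the time $\tau$ of the first such search. This conditions only on cohort labels up to $\tau$.

Doob's inequality gives $\mathbb ED_0\le2\Delta h+4\sqrt h\le6\sqrt h$. If $P'=h$, then (17) gives $\mathbb E\sum_ko_k\le4\sqrt h$. Otherwise, counting static plays gives $\mathbb E\sum_ko_k\le\epsilon P'/K\le1$. Since $\chi=0$, we obtain $\mathbb ED\le18\sqrt h$.

The bound (18) tends to zero uniformly over $h\ge4$, because $P'\le h+2/\epsilon$. Markov's inequality and Lemma B.1 therefore give regret at least $c\Delta P'$ in the segment, provided $h$ exceeds a constant $h_0$.

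If $h\le h_0$, then with probability at least $4^{-h_0}(1-\epsilon)^{P'}\ge c$, arm 2 has returned no positive reward in $(\tau-h,\tau]$ and $J$ has no static search. Arm 1 is then played throughout $J$, which gives the same bound. Summing over segments completes this case.

*Case 3: $\Delta^{-2}\le h\le P$.* We first record a bound that holds for every $h\ge\Delta^{-2}$. Take $P'=P$ and $h'=\min\{h,P\}$. There are at most $2P/h'$ periods, so (17) gives
$$\mathbb E(D-D_0)\le14P\Delta^2+12\sigma P\Delta^{3/2}\le52/\Delta. \tag{19}$$
Also, (18) tends to zero and $m\asymp\Delta^{-2}\to\infty$.

For the stationary claim, take $\mu_t=1/2+\Delta$ and $\tau=1$. With probability at least $1-\epsilon$, we have $a_1=1$ and $D_0=0$. Lemma B.1 then gives $\mathbb ER\ge c\Delta P$. This holds for every $h\ge\Delta^{-2}$.

For the other claim, construct the means in consecutive phases $(t_0,t_0+3P]$, with default value $\mu_t=1/2-\Delta\log T$. Suppose the earlier phases are fixed, and consider the default continuation.

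If $\Pr(a_t=1)<1/2$ for all $t\in(t_0+P,t_0+2P]$, keep the default. The phase then has expected regret at least $\Delta P/2$.

Otherwise choose $\tau$ in that range with $\Pr(a_\tau=1)\ge1/2$, and raise the mean to $1/2+\Delta$ on $(\tau,\tau+P]$. The mean has its default value on $(\tau-h,\tau]$. By Hoeffding's lemma, $\exp(4\Delta(\log T)Y_t)$ is a supermartingale there. A union bound over starting times gives $\Pr(D_0>1/\Delta)\le hT^{-4}$. Together with (19), this gives $\Pr(\mathcal C)\ge1/4$ for a large constant $C_2$. By Lemma B.1, the phase has expected regret at least $c\Delta P$.

The resulting means are deterministic, and each phase uses variation at most $4\Delta\log T$. Summing over the $\lfloor T/(3P)\rfloor$ phases proves the claim.

*Case 4: $h>P$.* The stationary claim was proved in Case 3. For the other claim, use deterministic rewards and put $h'=\min\{h,\lfloor T/2\rfloor\}\ge P$. Arm 2 pays $1/2$, and arms $3,\dots,K$ pay zero. Arm 1 pays $1/2+\Delta$ for $h'$ searches and then $1/2-\Delta$ for $\lfloor h'/8\rfloor$ searches. Repeat this cycle as often as it fits, which is only once if $h'<h$, and then hold the rewards constant. The variation is at most $4\Delta T/P$.

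If arm 1 is played fewer than $3h'/4$ times in the high part of a cycle, that part has regret at least $\Delta h'/4$. Otherwise, every window in the low part contains at least $5h'/8$ high rewards and at most $h'/8$ low rewards of arm 1. Its score is then at least $1/2+2\Delta/3-\delta-\eta$, which exceeds all other scores. Every adaptive search in the low part therefore loses $\Delta$. Either way, the cycle has expected regret at least $c\Delta h'$. Summing over cycles completes the proof. $\square$

**Choice of the gap (proof of Theorem 2).** Let $\sigma=\Gamma^{-1/2}$, and let $\Delta_1$ solve $\min\{\Delta_1^{-3},\sigma^{-1}\Delta_1^{-5/2}\}=T/20$. Then $(20/T)^{2/5}\le\Delta_1\le(20/T)^{1/3}$. Theorem B.1 gives a stationary instance with $\mathbb ER\ge c\Delta_1T$. For $\sigma=1$, this proves the first claim of (b).

For (a), put $v=V/(2T\log T)$ and $\Delta=\min\{v^{1/4},(v/\sigma)^{2/7}\}\le(\log T)^{-5/4}$. It suffices to find an admissible instance with $\mathbb ER\ge c\Delta T$. If $\Delta\le\Delta_1$, use the stationary instance above. Otherwise $P\le T/10$ and $\Delta/P\le\max\{\Delta^4,\sigma\Delta^{7/2}\}=v$. The first instance of Theorem B.1 then has variation at most $V$.

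Finally, let $h\ge T$, $\sigma=1$, and $\Delta=T^{-1/3}$. If $\epsilon\ge\Delta$, use Case 1. Otherwise take the stationary safe–risky instance with $\tau=1$ and $P'=T-1$. With probability at least $1-\epsilon$, we have $a_1=1$ and $D_0=0$. There is one period, so (17) gives $\mathbb E(D-D_0)\le12/\Delta$. Lemma B.1 yields $\mathbb ER\ge cT^{2/3}$. $\square$

## C Regret Guarantee for Recentered Scores

**Proof of Proposition 1.** Use the notation of §A. Choose $h$ so that $B=\lceil K^{1/3}(N/V)^{2/3}\rceil\ge K$, and set $\delta=\sqrt{B/K}\ge1$. Items 1 and 4 in the definition of $\mathcal E$ do not require (3), and they hold with probability at least $1-\xi$.

We have $1\le2-\mu_{i,j}\le2$ and $\sqrt{\Lambda p}\le\delta+\Lambda p/(4\delta)$ for all $p\ge0$. For $j\in I_k$, item 1 therefore bounds the modified score by
$$-\frac\Lambda{4\delta}-\omega_k\le g_{i,j}+\eta i-\mu_{i,j}\le\sqrt{\frac{\Lambda}{n_{i,j}+1}}+\frac{2\delta}{n_{i,j}+1}+\omega_k.$$
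Apply the lower bound to the best arm and the upper bound to the chosen arm. At the $p$th adaptive play of an arm within a block, $n_{i,j}+1\ge p$. The adaptive regret in block $k$ is thus at most
$$\frac{B\Lambda}{4\delta}+2\sqrt{\Lambda KB}+2\delta K\Lambda+B(2\omega_k+\eta K).$$
Summing over blocks and adding the static searches gives
$$R\le C\Lambda\big(N\sqrt{K/B}+BV+\bar c\epsilon N+\eta KN\big)=\tilde O\big((KV)^{1/3}T^{2/3}\big).\qquad\square$$
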